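\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{listings}
\usepackage[a4paper,margin=90pt]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\Sc}{\mathcal S}
\newcommand{\ufp}{\operatorname{ufp}}
\newcommand{\pf}{\par\noindent{\bf Proof.} }
\newcommand{\eop}[1]{\par\hfill{\bf End of proof for #1.}\par\medskip}
\newcommand{\eor}[1]{\par\hfill{\bfseries{\itshape End of Remark} #1.}}
\renewcommand{\lstlistingname}{Algorithm}
\title{\large Multi-word compensated summation with the optimal error constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compensated summation holds a running sum in several floating point words, so that addends can be accumulated accurately in the order in which they arrive.
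Gao and Baidoo \cite{GB} recently bounded the errors of their double and triple 6op algorithms, which use two words, by about $(2n-1)\epsilon^2$ and $(n+1)\epsilon^2$ times $\sum_k|x_k|$, where $\epsilon$ is the unit round-off.
For every $K\ge2$, we give a $K$-word algorithm whose error is at most $(n-K)\,2^{1-K}\epsilon^K\sum_k|x_k|$ for all $n\ge K$.
It makes one sweep over the words, with $21K-20$ additions and $K-1$ conditional selections per addend.
Up to a factor $1-O(\epsilon)$, no algorithm that returns $K$ words satisfies a bound of this form with a smaller constant.
We also show that the best constant for algorithms assembled from the usual error free transformations is $\epsilon^K$, and attain it with $12K-11$ additions.
In particular, the double 6op algorithm has worst-case constant $\epsilon^2$, the triple 6op algorithm does not improve on it, and the new algorithm halves it with the same storage.
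\end{abstract}

\section{Introduction}

Narrow floating point formats are now the fast ones on much of the available hardware, while the sums that arise in time stepping and Monte Carlo simulation keep getting longer.
In these applications the addends $x_1,x_2,\ldots$ are produced one at a time and cannot be sorted or revisited.
It is therefore natural to ask how accurate a running sum can be when it is held in a fixed number $K$ of floating point words.

Compensated summation goes back to Kahan \cite{Kahan} and M{\o}ller \cite{Moller}.
It rests on two error free transformations (EFTs) over addition \cite{Dekker}, which we call the 3op and 6op EFTs, as Gao and Baidoo \cite{GB} do.
These authors prove both EFTs in Dekker's number system and use them to analyze algorithms with two words.
Relative to $\sum_k|x_k|$ and to leading order, they obtain the bound $(2n-1)\epsilon^2$ for their double 6op algorithm and $(n+1)\epsilon^2$ for their triple 6op algorithm, both for $n$ up to the order of $\epsilon^{-2}$.

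Other bounds follow from work on multi-word arithmetic.
One step of the double 6op algorithm is essentially the addition of a floating point number to a double-word number.
Joldes, Muller, and Popescu \cite{JMP} bound its relative error by about $2\epsilon^2$.
Lef\`evre et al.\ \cite{LLMPR} lower this to $\epsilon^2$ for nonnegative operands.
For general $K$, the cascaded summation of Ogita, Rump, and Oishi \cite{ORO} has no branches, but its error term is of order $(n\epsilon)^K$.
Renormalizing after each addend restores linear growth in $n$.
The merge-based addition of \cite{Popescu}, reviewed in \cite{Yang}, has relative error about $(2\epsilon)^K$, and the triple-word addition of \cite{FMP} has relative error about $2\epsilon^3$.
Both add two multi-word numbers, and both move words to positions that depend on the data.
Branch-free networks of EFTs have been verified by computer for particular small sizes \cite{ZA}, and a branch-free renormalization with $K$ as a parameter has been studied experimentally \cite{Kouya}.

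The natural target for the error per addend is
\begin{equation}\label{eq:eta}
\eta_K=2^{1-K}\epsilon^K .
\end{equation}
This is the accuracy with which a real number is represented by rounding it, rounding the remainder, and so on $K$ times; see, e.g., \cite[Section 2.3]{ZA}.
Our main result, Theorem \ref{thm:main}, is that one fixed sweep over the words per addend reaches this target.
If $\Sc_n$ is the sum of the $K$ computed words and $\tilde s_n$ is the exact sum, then
\begin{equation}\label{eq:intro}
|\Sc_n-\tilde s_n|\le\frac{(n-K)\eta_K}{1+(n-K)\eta_K}\sum_{k=1}^n|x_k|
\qquad\text{whenever } 0\le(n-K)\eta_K\le\tfrac12 ,
\end{equation}
and the same bound without the denominator holds for every $n\ge K$.
With two words, this halves the best bound of \cite{GB}.
Each further word gains a factor $\epsilon/2$.

We complement \eqref{eq:intro} with two lower bounds.
The first, Theorem \ref{thm:lowerAll}, shows that \eqref{eq:intro} is optimal up to a factor $1-\frac32\epsilon$.
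For $n=K+1$ it covers all algorithms that return $K$ words.
For larger $n$ it covers all such algorithms that sum the first $K$ addends exactly and never err, in one step, by more than the current addend.
The second, Theorem \ref{thm:lowerEFT}, shows that no arrangement of the usual EFTs has a constant below $(1-\epsilon)\epsilon^K$, however many EFTs it uses.
Theorem \ref{thm:two} attains $\epsilon^K$ with a $K$-word extension of the double 6op algorithm.
The factor $2^{K-1}$ between the two optimal constants comes from the way ties are broken.

Section \ref{sec:system} fixes the number system and collects preparatory results.
Section \ref{sec:eft} studies an EFT for three addends.
Section \ref{sec:sum} contains the summation algorithms and the upper and lower bounds.
Examples follow in Section \ref{sec:examples} and conclusions in Section \ref{sec:conclusions}.

\section{Floating point number system}\label{sec:system}

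\subsection{Numbers and rounding}

We work in base two with $t\ge3$ mantissa digits and put
\[
\F=\{\mu\times2^e \mid \mu,e\in\mathbb Z,\ |\mu|<2^t\},\qquad
\epsilon=2^{-t}\le\tfrac18,\qquad \lambda=\epsilon/2 .
\]
Thus $\eta_K=2\lambda^K$.
A \emph{nearest number} to $Z\in\mathbb R$ is an element of $\F$ at minimal distance from $Z$.
There are two if $Z$ is the midpoint of consecutive elements of $\F$, and one otherwise.
The rounding $fl(Z)$ is the nearest number, with ties broken to even. It is monotone and odd.
For $Z\ne0$, $\ufp(Z)$ is the largest power of two not exceeding $|Z|$, and $\ufp(0)=0$.
The set of all sums of $K$ elements of $\F$ is denoted by $\F_K$.

The following facts about a power of two $B$ are used throughout.
Its neighbors in $\F$ are $(1-\epsilon)B$ and $(1+2\epsilon)B$, and $fl((1+\epsilon)B)=B$.
Every multiple of $\epsilon B$ in $[-B,B]$ belongs to $\F$.
Every element of $\F$ of magnitude at least $B$ is a multiple of $2\epsilon B$.

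\begin{remark}[Subnormal numbers]\label{rmk:range}
Dekker's system restricts the exponent to $E_{\min}\le e\le E_{\max}$.
Our algorithms only add, subtract, negate, and compare, so all their intermediate results are multiples of $2^{E_{\min}}$.
Such a multiple belongs to both systems if its magnitude is below $2^{E_{\min}+t}$, and is rounded alike in both otherwise, barring overflow.
Hence all upper bounds below hold in Dekker's system and in the IEEE system, subnormal numbers included, provided no operation overflows. The absence of overflow is also assumed in \cite[Section 4]{GB}.
The lower bounds hold in these systems whenever their addends, scaled by a common power of two, fit in the exponent range without causing overflow.
\eor{\ref{rmk:range}}
\end{remark}

\subsection{Preparatory results on rounding}

\begin{lemma}[Size of the rounding error]\label{lem:round}
Let $z$ be a nearest number to $Z\in\mathbb R$.
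\begin{itemize}
\item[(a)] If $B$ is a power of two and $|Z|\le(1+\lambda)B$, then $|z|\le B$ and $|Z-z|\le\lambda B$.
\item[(b)] $|Z-z|\le\epsilon\ufp(Z)\le\epsilon\ufp(z)$.
\end{itemize}
\end{lemma}
\pf
If $|Z|\le B$, part (a) holds because all multiples of $2\lambda B$ in $[-B,B]$ belong to $\F$.
If $B<|Z|\le(1+\lambda)B$, then $|z|=B$, because the next element of $\F$ is $(1+4\lambda)B$.
For $Z\neq0$, part (b) follows from (a) with $B=2\ufp(Z)$, together with $|z|\ge\ufp(Z)$. The case $Z=0$ is trivial.
\eop{Lemma \ref{lem:round}}

Part (a) allows $|Z|$ to exceed $B$ by $\lambda B$.
In the main algorithm, this allowance is exactly the size of the next word.

\subsection{Preparatory results on addition}

We use two published results.
First, for all $x,y\in\F$, the 6op EFT $[z,zz]=\texttt{add\_6op}(x,y)$ takes six additions and returns $z=fl(x+y)$ and $zz=x+y-z\in\F$; see \cite[Theorem 3.2]{GB}.
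Subtractions are counted as additions throughout.
Since $z$ is at least as close to $x+y$ as $x$ and $y$ are,
\begin{equation}\label{eq:min}
|zz|\le\min(|x|,|y|).
\end{equation}
Second, Sterbenz's lemma \cite{Sterbenz} states that $x-y\in\F$ if $x,y\in\F$ and $y$ lies between $x/2$ and $2x$.
The 3op procedure $\texttt{add\_3op}(x,y)$ returns $z=fl(x+y)$ and $zz=fl(y-fl(z-x))$. It appears only in a lower bound.

The next lemma locates a gap of length $2\eta_K=4\lambda^K$ in $\F_K$, just above $1$.

\begin{lemma}[A gap between $K$-word numbers]\label{lem:gap}
Let $K\ge1$ and $T_K=1+\lambda+\cdots+\lambda^{K-1}$.
No element of $\F_K$ lies in the open interval $(T_K,\,T_K+4\lambda^K)$.
\end{lemma}
\pf
For $K=1$ the interval is $(1,1+2\epsilon)$ and the claim is clear.
Let $K\ge2$, and suppose that $Z\in\F_K$ lies in the interval.
The right endpoint decreases with $K$, so
\begin{equation}\label{eq:Zrange}
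1<Z<1+\lambda+4\lambda^2\le1+\tfrac58\epsilon .
\end{equation}

Fix a power of two $\omega$ such that $Z=f_1+\cdots+f_K$ for some $f_j\in\F\cap\omega\mathbb Z$.
Among all such representations, take one for which $(|f_K|,\ldots,|f_1|)$ is lexicographically smallest.
Then $f_j$ is a nearest number to $f_j+f_{j+1}$ for each $j<K$.
Otherwise, applying \texttt{add\_6op} to this pair would decrease $|f_{j+1}|$, leave $f_{j+2},\ldots,f_K$ unchanged, and keep all terms in $\omega\mathbb Z$.
Lemma \ref{lem:round}(b) gives $|f_{j+1}|\le\epsilon\ufp(f_j)$, and hence
\[
|Z-f_1|\le\frac{\epsilon}{1-\epsilon}\ufp(f_1)\le\tfrac87\epsilon\ufp(f_1).
\]

If $f_1\le1-\epsilon$, this gives $Z\le1$.
If $1+2\epsilon\le f_1<2$, it gives $Z\ge1+\frac67\epsilon$.
If $f_1\ge2$, it gives $Z\ge\frac{12}7$.
All three contradict \eqref{eq:Zrange}, so $f_1=1$.
Then $(Z-1)/\lambda$ belongs to $\F_{K-1}$ and lies in $(T_{K-1},T_{K-1}+4\lambda^{K-1})$, which is impossible by induction.
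\eop{Lemma \ref{lem:gap}}

\section{Error free transformation over three addends}\label{sec:eft}

Algorithm \ref{alg:three} transforms three numbers into three numbers with the same sum.
It applies three 6op EFTs. If the last of them meets a tie, the sign of the remainder $r$ decides it.

\begin{lstlisting}[caption={the procedure \texttt{add\_three}.},label={alg:three}]
function [z,d,r] = add_three(f,g,y)
    [a,b] = add_6op(f,g);
    [w,r] = add_6op(b,y);
    [z,d] = add_6op(a,w);
    h = d + d;
    p = z + h;
    if p - z == h and sign(d)*sign(r) == 1
        z = p;  d = -d;
    end
end
\end{lstlisting}

The procedure takes $21$ additions.
Its conditional only selects between available values, so it can be implemented without a branch.
Letting a remainder decide a tie is an established idea.
It underlies the correctly rounded sum of three numbers by Boldo and Melquiond \cite{BM}, whose argument Lemma \ref{lem:nearest} adapts, and the test on $z+2d$ is the one used for the final rounding in Python's \texttt{math.fsum}.
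The property we need for chaining the procedure is Theorem \ref{thm:link}.

\begin{lemma}[Exactness]\label{lem:exact}
For $f,g,y\in\F$, the outputs of Algorithm \ref{alg:three} satisfy
\[
z+d=a+w,\qquad z+d+r=f+g+y,\qquad |r|\le|g|.
\]
Moreover, $z$ is a nearest number to $a+w$.
If there are two nearest numbers and $r\ne0$, then $z$ is the larger one when $r>0$ and the smaller one when $r<0$.
\end{lemma}
\pf
Consider $z$ and $d$ before the conditional.
If $d=0$, there is no tie and nothing is changed.
Otherwise $h=2d$, and $|h|\le|z|/4$ by Lemma \ref{lem:round}(b).
So $p$ lies between $z/2$ and $2z$, and $p-z$ is computed exactly.
The first test therefore succeeds if and only if $z+2d\in\F$.
This happens if and only if $a+w=z+d$ has a second nearest number, namely $z+2d$.
The conditional selects that number exactly when it lies on the side indicated by $r$, and it preserves $z+d$.
The two identities now follow from the three EFTs, and $|r|\le|b|\le|g|$ follows from \eqref{eq:min}.
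\eop{Lemma \ref{lem:exact}}

\begin{lemma}[Nearest leading word]\label{lem:nearest}
In Algorithm \ref{alg:three}, if $|b+y|\le\frac12\ufp(a)$, then $z$ is a nearest number to $Z=f+g+y$.
\end{lemma}
\pf
We have $Z=a+b+y=a+w+r$. The claim is clear if $r=0$, so let $r\neq0$.
Put $H=\frac12\ufp(a)>0$ and $\gamma=\epsilon H$.
All multiples of $\gamma$ in $[-H,H]$ belong to $\F$, whereas $b+y$ does not.
So $b+y$ lies strictly between two consecutive such multiples, and $w$ lies between them or equals one of them.
Since $a$ is a multiple of $\gamma$, there is an open interval $I$, bounded by consecutive multiples of $\gamma$, with $Z\in I$ and $a+w\in\bar I$.

All points of $\bar I$ have magnitude at least $|a|-H\ge H$.
In that range the elements of $\F$ are multiples of $2\gamma$, so their midpoints are multiples of $\gamma$.
Thus $I$ contains no midpoint, and a single $z^*\in\F$ is a nearest number to every point of $\bar I$.
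If $a+w$ is not a midpoint, then $z=z^*$.
If it is a midpoint, then it is an endpoint of $I$, and $r=Z-(a+w)$ points into $I$.
Lemma \ref{lem:exact} gives $z=z^*$ in this case too.
\eop{Lemma \ref{lem:nearest}}

\begin{theorem}[Passing from one word to the next]\label{thm:link}
Let $B$ be a power of two, and let $f,g,y\in\F$ satisfy
\[
|y|\le\lambda B,\qquad |f+g+y|\le(1+\lambda)B .
\]
Then the outputs of Algorithm \ref{alg:three} satisfy $|z|\le B$ and $|d+r|\le\lambda B$.
\end{theorem}
\pf
We distinguish two cases by the size of $a$.

\emph{Case 1: $|a|\ge B/4$.}
Put $U=\ufp(a)\ge B/4$.
Then $|b|\le\epsilon U$ and $|y|\le4\lambda U=2\epsilon U$, so $|b+y|\le3\epsilon U<U/2$.
By Lemma \ref{lem:nearest}, $z$ is a nearest number to $f+g+y=z+d+r$.
Lemma \ref{lem:round}(a) gives both claims.

\emph{Case 2: $|a|<B/4$.}
Then $|b|\le\epsilon|a|\le\lambda B$, so $|b+y|\le2\lambda B\le B/8$.
Lemma \ref{lem:round}(a) gives $|w|\le B/8$ and $|r|\le\lambda B/8$.
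Hence $|a+w|\le B/2$, and the same lemma gives $|z|\le B/2$ and $|d|\le\lambda B/2$.
\eop{Theorem \ref{thm:link}}

The theorem asks for upper bounds only.
It does not require the inputs to be ordered, nonzero, or nonoverlapping, and so cancellation needs no separate treatment below.

\section{Application of the EFTs to recursive summation}\label{sec:sum}

\subsection{Formulation of the problem}

Let $n\ge K\ge2$, and let $x_1,\ldots,x_n\in\F$ have arbitrary signs and magnitudes. Put
\[
m=n-K,\qquad \tilde s_i=x_1+\cdots+x_i,\qquad X=\sum_{k=1}^n|x_k|,\qquad \Gamma(\eta)=\frac{m\eta}{1+m\eta}.
\]
A \emph{$K$-word algorithm} reads the addends in order. After $x_i$ it holds a value $\Sc_i\in\F_K$, the exact sum of its words $s_1,\ldots,s_K$, and it starts from $\Sc_0=0$.
We write
\[
Y_i=\Sc_{i-1}+x_i,\qquad \delta_i=Y_i-\Sc_i ,
\]
so that $\delta_i$ is the error of step $i$ and $\tilde s_n-\Sc_n=\sum_i\delta_i$.
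For each of our algorithms we will verify the following properties with a suitable $\eta>0$.
\begin{itemize}
\item[(P1)] $\delta_i=0$ for $i\le K$.
\item[(P2)] $|\delta_i|\le|x_i|$ for all $i$.
\item[(P3)] If $B$ is a power of two and $|Y_k|\le(1+\eta)B$ for all $k\le i$, then $|\delta_i|\le\eta B/2$.
\end{itemize}
Property (P2) says that no step does worse than ignoring its addend.

The next lemma turns these properties into error bounds.
For ordinary summation, bounds of the form $k\epsilon/(1+k\epsilon)$ are due to Mascarenhas \cite{Masc} and to Lange and Rump \cite{LR}. The use of (P2) for this purpose comes from that line of work.

\begin{lemma}[Accumulation]\label{lem:acc}
If (P1)--(P3) hold, then
\begin{subequations}\label{eq:bounds}
\begin{align}
|\Sc_n-\tilde s_n|&\le m\eta\,\max_{k\le n}|\tilde s_k| &&\text{if } m\eta\le1;\label{eq:b1}\\
|\Sc_n-\tilde s_n|&\le \Gamma(\eta)\,X &&\text{if } m\eta\le\tfrac12;\label{eq:b2}\\
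|\Sc_n-\tilde s_n|&\le \min(1,m\eta)\,X &&\text{for every } n\ge K.\label{eq:b3}
\end{align}
\end{subequations}
\end{lemma}
\pf
We bound $\Delta=\sum_k|\delta_k|$.
If all $Y_k$ vanish, then $\Delta=0$ by (P3).
Otherwise, let $A$ be the smallest power of two with $|Y_k|\le2(1+\eta)A$ for all $k$.
Let $q$ be the first index with $|Y_q|>(1+\eta)A$, and put $\Delta'=\sum_{k<q}|\delta_k|$.

By (P3), $|\delta_k|\le\eta A$ for all $k$.
For $k<q$ we have $|\delta_k|\le\eta A/2$, that is, $|\delta_k|\le\eta A-|\delta_k|$.
Summing over the $m$ indices $k>K$ and using (P1), we obtain
\begin{equation}\label{eq:acc1}
\Delta\le m\eta A-\Delta' .
\end{equation}
On the other hand, $|Y_q-\tilde s_q|\le\Delta'$ and $|Y_q|>A+|\delta_q|$, so
\begin{equation}\label{eq:acc2}
|\tilde s_q|\ge A+|\delta_q|-\Delta' .
\end{equation}
Together these give $\Delta\le m\eta|\tilde s_q|-(1-m\eta)\Delta'$, which proves \eqref{eq:b1}.
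Since (P2) gives $\Delta\le X$, \eqref{eq:b3} follows as well.

Finally, by (P2) and \eqref{eq:acc2},
\[
X-\Delta\ \ge\ \sum_{k\le q}\big(|x_k|-|\delta_k|\big)\ \ge\ |\tilde s_q|-\Delta'-|\delta_q|\ \ge\ A-2\Delta' .
\]
If $m\eta\le\frac12$, then \eqref{eq:acc1} gives $\Delta\le m\eta(A-2\Delta')\le m\eta(X-\Delta)$, which proves \eqref{eq:b2}.
\eop{Lemma \ref{lem:acc}}

\subsection{Recursive summation with $K$-word 6op compensation}

Algorithm \ref{alg:two} uses only the 6op EFT and one plain addition, for a total of $12K-11$ additions per addend.
Its first sweep is the cascade used in \cite{HLB,ORO}, and its second is the transformation called VecSum in \cite{ORO}.
For $K=2$ it is exactly the double 6op algorithm of \cite[Section 4.4]{GB}.

\begin{lstlisting}[caption={recursive summation with $K$-word 6op compensation.},label={alg:two}]
s[1:K] = 0;
for i = 1:n
    r = x[i];
    for j = 1:K-1
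        [p[j],r] = add_6op(s[j],r);
    end
    q = s[K] + r;
    for j = K-1 down to 1
        [q,s[j+1]] = add_6op(p[j],q);
    end
    s[1] = q;
end
\end{lstlisting}

\begin{theorem}[$K$-word 6op compensation]\label{thm:two}
Algorithm \ref{alg:two} satisfies (P1)--(P3), and hence \eqref{eq:bounds}, with $\eta=\epsilon^K$.
\end{theorem}
\pf
Consider one step, with addend $x$, old words $s_j$, new words $s_j'$, and $Y=x+\sum_js_j$.
With $r_0=x$, the step computes
\begin{align*}
p_j&=fl(s_j+r_{j-1}), & r_j&=s_j+r_{j-1}-p_j &&(1\le j\le K),\\
q_j&=fl(p_j+q_{j+1}), & s'_{j+1}&=p_j+q_{j+1}-q_j &&(K>j\ge1),
\end{align*}
where $q_K=p_K$ and $s_1'=q_1$.
The quantity $r_K$ is not stored, and it is the error $\delta$ of the step.

By \eqref{eq:min}, $|r_K|\le\cdots\le|r_0|$, which is (P2).
For (P1), suppose that $s_j=0$ for $j\ge i$ before a step $i\le K$.
Then $r_j=0$ for $j\ge i$ and $p_j=0$ for $j>i$.
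So the step is exact and $s'_j=0$ for $j>i$, and (P1) follows by induction.

For (P3), put $C_j=\epsilon^{j-1}B/2$. Lemma \ref{lem:round}(a), applied to the power of two $2C_j$, reads
\begin{equation}\label{eq:C}
|Z|\le2C_j+C_{j+1}\quad\Longrightarrow\quad |fl(Z)|\le2C_j\ \text{ and }\ |Z-fl(Z)|\le C_{j+1}.
\end{equation}
We also have
\begin{equation}\label{eq:tail}
\eta B+\sum_{l\ge3}C_l\le\big(2+\tfrac87\big)C_3<C_2 .
\end{equation}
Assume that $|Y|\le(1+\eta)B$ and that $|s_j|\le C_j$ for $2\le j\le K$. The latter holds initially.
It suffices to show that $|\delta|\le C_{K+1}=\eta B/2$ and that $|s'_j|\le C_j$ for $2\le j\le K$.

\emph{First sweep.}
By \eqref{eq:tail}, $|s_1+x+s_2|<B+C_2$, and so $|s_1+x|<B+2C_2$.
If $|s_1+x|\le B+C_2$, then $|r_1|\le C_2$ by \eqref{eq:C}.
Otherwise we may assume by symmetry that $s_1+x>B+C_2$.
The element of $\F$ after $B$ is $B+4C_2$, so $p_1=B$, and $s_2+r_1=s_1+x+s_2-B$ lies in $(0,C_2)$.
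Thus
\begin{equation}\label{eq:either}
|r_1|\le C_2\quad\text{or}\quad|s_2+r_1|\le C_2 .
\end{equation}
In both cases $|s_2+r_1|\le2C_2$.
Repeated use of \eqref{eq:C} now gives $|p_j|\le2C_j$ and $|r_j|\le C_{j+1}$ for $2\le j\le K$.
In particular, $|\delta|\le C_{K+1}$.

\emph{Second sweep.}
We have $|q_K|\le2C_K$. We prove by downward induction on $j=K-1,\ldots,1$ that
\begin{equation}\label{eq:back}
|p_j+q_{j+1}|\le2C_j+C_{j+1}.
\end{equation}
By \eqref{eq:C}, this gives $|q_j|\le2C_j$ and $|s'_{j+1}|\le C_{j+1}$, as required.

\emph{Case 1: $j\ge2$ and $|p_j|<2C_j$.}
Then $|p_j|\le2C_j-2C_{j+1}$, and \eqref{eq:back} follows from $|q_{j+1}|\le2C_{j+1}$.

\emph{Case 2: $j\ge2$ and $|p_j|=2C_j$.}
By symmetry let $p_j=2C_j$. We need to show that $q_{j+1}\le C_{j+1}$.
We have $|r_{j-1}|\le C_j$; for $j=2$, this is because $p_2=2C_2$ excludes the second alternative in \eqref{eq:either}.
Since $s_j+r_{j-1}\ge2C_j-C_{j+1}$, both $s_j$ and $r_{j-1}$ lie in $[C_j-C_{j+1},C_j]$.
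The only elements of $\F$ in this interval are its endpoints, so $r_j$ is either $-C_{j+1}$ or $0$.

If $r_j=-C_{j+1}$, then $p_{j+1}\le0$, and hence $q_{j+1}\le2C_{j+2}\le C_{j+1}$.
If $r_j=0$, then $p_l=s_l$ for all $l>j$.
Since $fl(C_l+C_{l+1})=C_l$, we then get $|q_l|\le C_l$ successively for $l=K,\ldots,j+1$.

\emph{Case 3: $j=1$.}
Here $p_1+q_2=Y-\delta-\sum_{l=3}^Ks'_l$.
By the bounds already proved and \eqref{eq:tail}, its magnitude is at most $B+\eta B+\sum_{l=3}^{K+1}C_l<2C_1+C_2$.
\eop{Theorem \ref{thm:two}}

For the double 6op algorithm, this replaces the leading-order bound $(2n-1)\epsilon^2X$ of \cite{GB} by $(n-2)\epsilon^2X$, with no higher order terms and no upper limit on $n$.

\subsection{Recursive summation with $K$-word tie-directed compensation}

Algorithm \ref{alg:main} is our main algorithm.
It carries an exact two-word remainder from the leading word down to the last one and rounds it only there.
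Each addend costs $21K-20$ additions and $K-1$ selections, and no index depends on the data.

\begin{lstlisting}[caption={recursive summation with $K$-word tie-directed compensation.},label={alg:main}]
s[1:K] = 0;
for i = 1:n
    d = s[1];  r = x[i];
    for j = 1:K-1
        [s[j],d,r] = add_three(d,r,s[j+1]);
    end
    s[K] = d + r;
end
\end{lstlisting}

\begin{theorem}[$K$-word tie-directed compensation]\label{thm:main}
For every $K\ge2$, Algorithm \ref{alg:main} satisfies (P1)--(P3), and hence \eqref{eq:bounds}, with $\eta=\eta_K=2^{1-K}\epsilon^K$.
In particular, for every $n\ge K$,
\[
|\Sc_n-\tilde s_n|\le(n-K)\,2^{1-K}\epsilon^K\sum_{k=1}^n|x_k| .
\]
\end{theorem}
\pf
By Lemma \ref{lem:exact}, the error of a step is the rounding error of its last addition $d+r$.
By \eqref{eq:min}, this is at most the final value of $|r|$.
No call of \texttt{add\_three} increases $|r|$, so (P2) holds.

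For (P1), we show by induction that each step $i\le K$ is exact and leaves $s_j=0$ for $j>i$.
Step $1$ produces $(x_1,0,\ldots,0)$.
In a step $i$ with $2\le i\le K$, call $i-1$ has third argument $s_i=0$ and therefore returns $r=0$.
Then $r$ stays zero, and the step is exact.
If $i<K$, call $i$ receives $(d,0,0)$ and returns the same triple, so all words after the $i$th are zero.

For (P3), put $B_j=\lambda^{j-1}B$.
Consider a step with addend $x$, and assume that $Y=x+\sum_js_j$ satisfies $|Y|\le(1+\eta_K)B$ and that
\begin{equation}\label{eq:graded}
|s_j|\le B_j\qquad(1\le j\le K).
\end{equation}
The latter holds initially.
It suffices to show that the step preserves \eqref{eq:graded} and has error at most $B_{K+1}=\eta_KB/2$.

The first call receives $(s_1,x,s_2)$. We have $|s_2|\le\lambda B_1$ and, since $\eta_K\le2\lambda^2$,
\[
|s_1+x+s_2|\le|Y|+\sum_{j\ge3}B_j\le(1+4\lambda^2)B\le(1+\lambda)B_1 .
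\]
By Theorem \ref{thm:link}, the new first word is at most $B_1$ in magnitude, and $|d+r|\le B_2$.

Suppose that $|d+r|\le B_j$ before call $j$, where $2\le j\le K-1$.
The word $s_{j+1}$ has not yet been overwritten, so
\[
|s_{j+1}|\le\lambda B_j,\qquad |d+r+s_{j+1}|\le(1+\lambda)B_j .
\]
By Theorem \ref{thm:link}, the new $j$th word is at most $B_j$ in magnitude, and $|d+r|\le B_{j+1}$ after the call.

After the last call we therefore have $|d+r|\le B_K$.
By Lemma \ref{lem:round}(a), the new last word is at most $B_K$ in magnitude, and its rounding error is at most $\lambda B_K=B_{K+1}$.
\eop{Theorem \ref{thm:main}}

With two words, each step can also be described in relative terms.
The following relation takes the place of the step relations in \cite[Sections 4.4 and 4.5]{GB}.
Its constant is a quarter of the one in \cite{JMP}.

\begin{corollary}[Two words]\label{cor:two}
For $K=2$, Algorithm \ref{alg:main} satisfies
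$\Sc_i=(1+\theta_i)(\Sc_{i-1}+x_i)$ with $|\theta_i|\le\epsilon^2/2$.
\end{corollary}
\pf
Assume that $|s_2|\le\epsilon\ufp(s_1)$ before step $i$, as holds initially.
In the notation of Algorithm \ref{alg:three}, we claim that $z$ is a nearest number to $Y_i$.
If $b=0$, then $r=0$ and Lemma \ref{lem:exact} applies.
If $b\ne0$, put $U=\ufp(a)$.
The sum $s_1+x_i$ is then inexact, so Sterbenz's lemma gives $|s_1|\le2|s_1+x_i|<4U$.
Hence $|s_2|\le2\epsilon U$ and $|b+s_2|\le3\epsilon U<U/2$, and Lemma \ref{lem:nearest} applies.

It follows that $|d+r|=|Y_i-z|\le\epsilon\ufp(Y_i)$.
By Lemma \ref{lem:round}, the new second word is at most $\epsilon\ufp(Y_i)\le\epsilon\ufp(z)$ in magnitude, which restores the assumption.
The same lemma gives $|\delta_i|\le\lambda\epsilon\ufp(Y_i)\le\frac12\epsilon^2|Y_i|$.
\eop{Corollary \ref{cor:two}}

\begin{remark}[Output and cancellation]\label{rmk:output}
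If a single number is wanted at the end, then
\[
|fl(\Sc_n)-\tilde s_n|\le\epsilon|\tilde s_n|+(1+\epsilon)|\Sc_n-\tilde s_n| .
\]
For $K=2$, forming $fl(\Sc_n)$ takes one addition.
For larger $K$, a correctly rounded summation such as that of \cite{ROO} can be applied once to the $K$ words.
We do not claim that for $K\ge3$ the words are nonoverlapping after a cancellation.
Accordingly, (P3) measures the error of a step against the largest running sum so far, whereas the bounds of \cite{Popescu,FMP} measure it against the current one.
\eor{\ref{rmk:output}}
\end{remark}

\subsection{Lower bounds}

We first show that the constant of Theorem \ref{thm:main} is the best that $K$ words allow.
Nothing is assumed here about the operations or the working memory of the algorithm.

\begin{theorem}[Optimality of $\eta_K$]\label{thm:lowerAll}
Let $n>K\ge2$, and consider a $K$-word algorithm.
Suppose either that $n=K+1$ or that the algorithm satisfies (P1) and (P2).
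Then there are positive addends for which
\[
|\Sc_n-\tilde s_n|\ge\big(1-\tfrac32\epsilon\big)\,\Gamma(\eta_K)\,X .
\]
\end{theorem}
\pf
Take $x_j=\lambda^{j-1}$ for $j\le K$, so that $\tilde s_K=T_K$.

If $n=K+1$, take $x_n=\eta_K$.
Then $\tilde s_n$ is the center of the gap in Lemma \ref{lem:gap}, and the error is at least $\eta_K$.

Otherwise take $x_i=\xi=(1-\epsilon)\eta_K\in\F$ for all $i>K$.
By (P1), $\Sc_K=T_K$.
If $\Sc_{i-1}=T_K$, then (P2) gives $T_K\le\Sc_i\le T_K+2\xi<T_K+2\eta_K$, and Lemma \ref{lem:gap} forces $\Sc_i=T_K$.
The final error is therefore $m\xi$.

In both cases the error is at least $(1-\epsilon)m\eta_K$, while
\[
X\le T_K+m\eta_K\le\frac{1+m\eta_K}{1-\lambda}.
\]
The claim follows from $(1-\epsilon)(1-\lambda)\ge1-\frac32\epsilon$.
\eop{Theorem \ref{thm:lowerAll}}

Some hypothesis is necessary for large $n$, since an algorithm with enough extra memory could keep the exact sum and report it rounded to $K$ words.

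We next show that further EFTs cannot replace the selection in Algorithm \ref{alg:three}.

\begin{definition}[EFT scheme]
A $K$-word algorithm is an EFT scheme if its words start at zero and each step has the following form.
A list is formed from the $K$ words, the addend, and any number of zeros.
Finitely many moves are made. A move replaces two entries $x,y$ by the outputs of \texttt{add\_6op}, by the outputs of \texttt{add\_3op}, or by $fl(x+y)$ and $0$.
Then $K$ entries are kept.
The choice of moves and of entries may depend on all data seen so far.
\end{definition}

This class contains Algorithm \ref{alg:two}, Kahan's algorithm, and every algorithm whose step is an accumulation network in the sense of \cite{ZA}.
It also contains the triple 6op algorithm of \cite{GB}, whose step is
\[
[y,u]=\texttt{add\_6op}(e,x_i),\quad [t,v]=\texttt{add\_6op}(s,y),\quad [s,e]=\texttt{add\_6op}\big(t,fl(u+v)\big).
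\]
The proof below extends the triple $1,\epsilon,\epsilon^2$, which appears in \cite[Remark 3]{Kouya} as a nonoverlapping expansion whose tail passes a rounding boundary.

\begin{theorem}[Optimality of $\epsilon^K$ for EFT schemes]\label{thm:lowerEFT}
For every EFT scheme with $K$ words and every $n>K$, there are positive addends for which
\[
|\Sc_n-\tilde s_n|\ge(1-\epsilon)\,\Gamma(\epsilon^K)\,X .
\]
\end{theorem}
\pf
Let $P=\{1,\epsilon,\ldots,\epsilon^K\}$.
For $u>v$ in $P\cup\{0\}$ we have $fl(u+v)=u$, because ties are broken to even.
Hence \texttt{add\_6op} returns $(u,v)$ in either order of its arguments, and so does $\texttt{add\_3op}(u,v)$.
Moreover, $fl(u-v)$ equals $u-v$ if $v=\epsilon u$ and equals $u$ otherwise.
So $\texttt{add\_3op}(v,u)$ returns $(u,v)$ or $(u,0)$.
Consequently, if the nonzero entries of the list are distinct elements of $P$, a move can only rearrange them or delete one.

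Since $P$ has $K+1$ elements, we can always choose as the next addend an element of $P$ that is not among the current words.
The nonzero entries then remain distinct elements of $P$ throughout.
At the end, each addend is either still held or has been deleted entirely, and at most $K$ are held.
Thus $D=\tilde s_n-\Sc_n\ge m\epsilon^K$, while $0\le\Sc_n<1/(1-\epsilon)$ and $X=\Sc_n+D$.
It follows that
\[
\frac DX\ge\frac{m\epsilon^K}{(1-\epsilon)^{-1}+m\epsilon^K}\ge(1-\epsilon)\Gamma(\epsilon^K).
\]
\eop{Theorem \ref{thm:lowerEFT}}

For $0<(n-2)\epsilon^2\le\frac12$, the worst-case value of $|\Sc_n-\tilde s_n|/X$ for the double 6op algorithm thus lies between $(1-\epsilon)\Gamma(\epsilon^2)$ and $\Gamma(\epsilon^2)$.
For the triple 6op algorithm it is at least $(1-\epsilon)\Gamma(\epsilon^2)$.
The factor of two between the bounds for these algorithms in \cite{GB} therefore does not reflect a gain in the worst case.
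Algorithm \ref{alg:main} does achieve such a gain, since its worst-case value is at most $\Gamma(\epsilon^2/2)$.

\section{Numerical examples}\label{sec:examples}

\subsection{Pedagogical}

Take $K=2$ and the addends $1,\epsilon,\epsilon^2,\epsilon^2,\ldots$.
After two steps, the double 6op algorithm, the triple 6op algorithm, and Algorithm \ref{alg:main} all hold $(1,\epsilon)$.
In each later step, the first two compute $fl(\epsilon+\epsilon^2)=\epsilon$ and keep the same words.
Their error is exactly $(n-2)\epsilon^2$.
Algorithm \ref{alg:main} continues as follows.
\[
\begin{array}{llll}
i=3: & (a,b)=(1,\ \epsilon^2) & (w,r)=(\epsilon,\ \epsilon^2) & (s_1,s_2)=(1+2\epsilon,\ -\epsilon+\epsilon^2)\\
i=4: & (a,b)=(1+2\epsilon,\ \epsilon^2) & (w,r)=(-\epsilon+2\epsilon^2,\ 0) & (s_1,s_2)=(1+2\epsilon,\ -\epsilon+2\epsilon^2)
\end{array}
\]
At $i=3$ the sum $a+w=1+\epsilon$ is a tie, and $r>0$ sends it upward.
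This brings the second word below $\epsilon$ in magnitude, where the spacing of $\F$ is half as large.
Both steps are exact.

\subsection{Accumulation}

Gao and Baidoo \cite[Section 5.2]{GB} propose error bounds as thresholds for validating computer systems, a use in which smaller bounds detect more faults.
Table \ref{tbl} evaluates the bounds at $n=2^{20}$, the largest length in their accumulation tables.
The entries are values of the formulas, not measured errors.

\begin{table}[ht]
\centering
\caption{Upper bounds on $|\Sc_n-\tilde s_n|/X$ for $n=2^{20}$.}\label{tbl}
\begin{tabular}{llcccc}
\hline
algorithm & bound from & words & additions & $t=24$ & $t=53$\\
\hline
double 6op & \cite{GB} & 2 & 13 & \texttt{7.45E-09} & \texttt{2.58E-26}\\
triple 6op & \cite{GB} & 2 & 19 & \texttt{3.73E-09} & \texttt{1.29E-26}\\
double 6op & Theorem \ref{thm:two} & 2 & 13 & \texttt{3.73E-09} & \texttt{1.29E-26}\\
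Algorithm \ref{alg:main} & Theorem \ref{thm:main} & 2 & 22 & \texttt{1.86E-09} & \texttt{6.46E-27}\\
Algorithm \ref{alg:two} & Theorem \ref{thm:two} & 3 & 25 & \texttt{2.22E-16} & \texttt{1.43E-42}\\
Algorithm \ref{alg:main} & Theorem \ref{thm:main} & 3 & 43 & \texttt{5.55E-17} & \texttt{3.59E-43}\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}

We have determined, up to a factor $1-O(\epsilon)$, the smallest $\eta$ for which recursive summation with $K$ words can guarantee an error of at most $(n-K)\eta\sum_k|x_k|$.
It is $2^{1-K}\epsilon^K$, and a single sweep with $O(K)$ operations per addend attains it.
For EFT schemes the smallest value is $\epsilon^K$, which the double 6op algorithm and its $K$-word extension attain.
We have not tried to minimize the operation counts.

\end{document}
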